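# How Much Signal Does Grokking Need? A $\log^2 n$ Threshold for ReLU Networks on XOR Cluster Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wang, Frei, Vardi and Hu proved that a two-layer ReLU network trained by gradient descent (GD) on $n$ noisy XOR cluster samples in $\mathbb R^p$ interpolates after one step and generalizes ("groks") within $\sqrt n$ steps. They require the signal strength $S=n\|\mu\|^4/p$ to be of order $n^{2.02}$ or more, although a spectral method succeeds whenever $S\to\infty$. We show that their theorem does not extend to that level. If $S\le c\log n/\log\log n$, the network interpolates but is no better than chance at each of the first $\sqrt n$ steps. We also find the threshold for grokking in polylogarithmic time: it is $S=(\log n)^{2+o(1)}$. Below it, the delay exceeds every power of $\log n$. Above it, for subpolynomial $S$, the test error falls from chance to zero at step $(1+o(1))\log n/\log(S/\log^2n)$, for every label noise rate below $1/2$. The proofs reduce the training of each neuron to a self-consistent first-passage problem for a Gaussian process.

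## 1 Introduction

A neural network can fit noisy labels exactly and still predict well, which is known as *benign overfitting* [BLLT20]. It can also begin to predict well only long after it has fit the labels, which is known as *grokking* [PBE+22]. Xu et al. [XWF+23] established both effects for two-layer ReLU networks on XOR cluster data, where one class is centered at $\pm\mu_1$ and the other at $\pm\mu_2$. In terms of
$$S:=n\|\mu\|^4/p,$$
their theorem assumes $S\gtrsim n^{2.02}$.

There are good reasons to expect that $S\to\infty$ is enough. It suffices for fully connected networks on two-cluster data [FCB22] and for convolutional networks on a patch version of XOR [MZC23]. On the XOR clusters themselves, a four-neuron network built from principal components generalizes whenever $S\to\infty$ (Proposition 3.2).

In this work we show that the expectation is false. For the data model, network, algorithm and time horizon of [XWF+23], we prove the following.

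- **Failure on an easy problem.** If $S\le c\log n/\log\log n$, overfitting is catastrophic at every step $1\le t\le\sqrt n$.
- **A sharp threshold for fast grokking.** Grokking within $\mathrm{polylog}(n)$ steps fails if $S\le(\log n)^{2-\varepsilon}$ and occurs if $(\log n)^{2+\varepsilon}\le S\le n^{o(1)}$.
- **The exact delay.** In the latter range, our lower and upper bounds on the grokking time agree up to a factor $1+o(1)$.

The obstruction comes from memorization. A neuron can distinguish $\mu_1$ from $-\mu_1$ only through the times at which samples activate it. Once a sample has activated the neuron, its own norm fixes that gate from then on. Each sample therefore contributes a single decision, even under full-batch training. These decisions must amplify an initial imbalance of order $n^{-1/2}$.

### 1.1 Additional Related Work

**Benign overfitting.** The closest works are [XWF+23] and [MZC23]. The latter, following [KCCG23], proves matching bounds at constant $S$ for convolutional networks whose signal and noise lie in separate patches. There, memorizing the noise does not fix the gate of the signal. Our result shows that this threshold does not carry over to fully connected networks. We know of no earlier proof that GD stays at chance, in the setting of [XWF+23], on a problem with $S\to\infty$.

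**Grokking.** Grokking has been proved under weight decay for homogeneous networks [LJL+24] and ridge regression [XVS26]. Montanari and Wang [MW26] find a Hessian threshold for feature learning when $n\asymp p$, which can exceed the spectral threshold by a constant factor. Their theorems concern $O(1)$ steps, and they leave the link to logarithmic time scales open. We follow GD for $\sqrt n$ steps, in a different regime, and obtain an unbounded gap.

**Feature learning for XOR distributions.** Early-stopped GD and minibatch SGD on XOR data are analyzed in [FCB23] and [Gla23]. A logarithmic loss in sample size is known for one-pass SGD at information exponent two [BGJ21]. The loss here is analogous, but it occurs even though the data are reused at every step.

## 2 Preliminaries

### 2.1 Notation

Limits are taken as $n\to\infty$. Positive constants $c,C$ may change between lines. They may depend on the noise rate, on the exponent in (A6), and on a fixed $\varepsilon\in(0,1)$. Error terms are uniform over neurons and times. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\varphi_v$ for the density of $N(0,v)$.

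### 2.2 Data Generation Setting

Let $\mu_1\perp\mu_2$ in $\mathbb R^p$ have common norm $\|\mu\|$. Under $P_{\rm clean}$, a center $\nu$ is uniform on $\{\pm\mu_1,\pm\mu_2\}$ and $x\sim N(\nu,I_p)$. The label is $+1$ if $\nu=\pm\mu_1$ and $-1$ otherwise. The training set $(x_i,y_i)_{i\le n}$ consists of independent draws, with each label flipped independently with probability $\eta$. The matrix $X$ has rows $x_i^\top$.

After a rotation, $\mu_l=\|\mu\|e_l$. We write $x_i=(\|\mu\|s_i+\gamma_i,\;x_i^\perp)$, where $s_i\in\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, $\gamma_i\sim N(0,I_2)$ and $x_i^\perp\sim N(0,I_{p-2})$.

### 2.3 Neural Network, Loss Function, and Training Procedure

The network is $f(x;W)=\sum_{j\le m}a_j\max\{0,\langle w_j,x\rangle\}$. The $a_j$ are independent, uniform on $\{\pm m^{-1/2}\}$, and not trained. From independent $w_j^{(0)}\sim N(0,\omega^2I_p)$, GD on the logistic loss gives
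$$w_j^{(t+1)}=w_j^{(t)}+\frac{\alpha a_j}{n}\sum_{i}g_i^{(t)}\,\mathbb I\big(\langle w_j^{(t)},x_i\rangle>0\big)\,y_ix_i,\qquad g_i^{(t)}=\frac1{1+e^{y_if(x_i;W^{(t)})}}.$$
The test error is $\mathrm{Err}(t)=P_{\rm clean}\big(y\ne\operatorname{sgn}f(x;W^{(t)})\big)$.

## 3 Main Results

We work under six assumptions.

- **(A1)** $S\to\infty$ and $S\le n^{o(1)}$.
- **(A2)** $p\ge n^2\|\mu\|^2$, or equivalently $p\ge Sn^3$.
- **(A3)** $\eta\in[0,1/2)$ is fixed.
- **(A4)** $0<\alpha\le1/(np)$.
- **(A5)** $0<\omega nm^{3/2}p\le\alpha\|\mu\|^2$.
- **(A6)** $n^{0.02}\le m\le n^{O(1)}$.

Assumption (A1) replaces the signal condition of [XWF+23]. The others are implied by the corresponding assumptions there, provided the noise rate is fixed and the width is polynomial.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that, under (A1)–(A6), the following hold with probability $1-o(1)$.*

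1. *The network classifies every training point according to its observed label, for all $1\le t\le\sqrt n$.*
2. *If $S\le c_0\log n/\log\log n$, then $\mathrm{Err}(t)\ge\frac12-o(1)$ for all $1\le t\le\sqrt n$.*
3. *$\mathrm{Err}(t)\ge\frac12-o(1)$ for all $1\le t\le n^{1/(3\sqrt S)}$.*
4. *Suppose $S\ge(\log n)^{2+\varepsilon}$, and let $T_*=\log n/\log(S/\log^2n)$. Then*
$$\begin{aligned}\mathrm{Err}(t)&\ge\tfrac12-o(1)&&\text{for }1\le t\le(1-\varepsilon)T_*,\\ \mathrm{Err}(t)&\le\exp(-cS/\log\log n)&&\text{for }(1+\varepsilon)T_*\le t\le\sqrt n.\end{aligned}$$

For $S=(\log n)^\beta$, the theorem reads as follows.

| Signal | First $t\ge1$ with $\mathrm{Err}(t)\le1/4$ |
|---|---|
| $0<\beta<1$ | greater than $\sqrt n$ |
| $1\le\beta<2$ | greater than $\exp\big(\tfrac13(\log n)^{1-\beta/2}\big)$ |
| $\beta>2$ | $(1+o(1))\dfrac{\log n}{(\beta-2)\log\log n}$ |

The lower bounds hold for every admissible step size, width and initialization scale, and also when $\eta=0$. They are due to the training algorithm, as the next statement shows.

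**Proposition 3.2.** *Under (A1)–(A3), principal component analysis of the two label classes yields a four-neuron ReLU network whose test error is $o(1)$ with probability $1-o(1)$.*

## 4 Proof Sketch

This section states the main lemmas, and the appendix proves them. Put $\lambda=\sqrt S$ and $\delta=(\log n)/n$.

### 4.1 Properties of the Training Data and Random Initialization

Define
$$G_{ik}=\frac{\langle x_i,x_k\rangle}{\sqrt p}-\frac{\lambda}{\sqrt n}\langle s_i,s_k\rangle\quad(i\ne k),\qquad z_j=\omega^{-1}(XX^\top)^{-1/2}Xw_j^{(0)}.$$
The $z_{ji}$ are independent standard normals, independent of the data and of $a$.

**Lemma 4.1** (Gaussian replacement). *Consider events determined by $G$, $z$, $a$ and $(s_i,y_i)_i$. Suppose their probability tends to one when $(G_{ik})_{i<k}$ is replaced by independent standard normals, independent of the other variables. Then their true probability tends to one.*

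Sample $i$ *agrees* with neuron $j$ if $\sigma_i:=\operatorname{sgn}(a_j)y_i$ equals $+1$. We usually omit $j$ from the notation. The *class* of sample $i$ is $(\sigma_i,s_i)$. Class $(\sigma,s)$ has probability $\pi_s^\sigma\in\{(1-\eta)/4,\eta/4\}$ and contains $n_s^\sigma$ samples.

**Lemma 4.2.** *With probability $1-o(1)$, the following hold for all indices.*

- **(B1)** $\big\|XX^\top-pI-\|\mu\|^2(\langle s_i,s_k\rangle)_{ik}\big\|\le C\sqrt{np}$, *and hence* $\|XX^\top-pI\|\le Cp/n$.
- **(B2)** $\sum_{i\ne k}|\langle x_i,x_k\rangle|\le2n\sqrt p$, $\ \|\gamma_i\|\le C\sqrt{\log n}$, *and* $\|w_j^{(0)}\|\le2\omega\sqrt p$.
- **(B3)** $\big(\sqrt{n_s^\sigma/n}-\sqrt{\pi_s^\sigma}\big)^2\le C\delta$.
- **(B4)** $|\langle w_j^{(0)},x_i\rangle/(\omega\sqrt p)-z_{ji}|\le\delta$. *For each $j$, at most $\log^2n$ indices $i$ have $|z_{ji}|\le\delta$.*
- **(B5)** *At time $0$, each neuron is activated by at least $n/5$ agreeing samples, and each sample activates at least $m/5$ agreeing neurons.*

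### 4.2 Proof Sketch for Theorem 3.1

#### 4.2.1 Training as a First-Passage Problem

Fix a neuron and rescale it as $v^{(t)}=2n\sqrt m\,w_j^{(t)}/\alpha$. Let $\tau_i$ be the first $t\ge0$ with $\langle v^{(t)},x_i\rangle>0$. Set
$$c_i(t)=\begin{cases}(t-\tau_i)_+&\sigma_i=+1,\\-\mathbb I(\tau_i<t)&\sigma_i=-1,\end{cases}\qquad\mathbf u_t=\frac\lambda{nt}\sum_ic_i(t)s_i\in\mathbb R^2 .$$
The vector $\mathbf u_t$ measures alignment with $\mu_1$ and $\mu_2$. The next lemma adapts the activation analysis of [XWF+23].

**Lemma 4.3.** *Under (B1)–(B5), Theorem 3.1(1) holds, and for $t\le\sqrt n$,*
$$v^{(t)}=v^{(0)}+\sum_i\big(1+O(n^{-3/2})\big)c_i(t)x_i.$$

Let $nq^\sigma_{s,t}$ be the number of samples in class $(\sigma,s)$ with $\tau_i=t$, and let $q_t^\sigma=\sum_sq^\sigma_{s,t}$. With fresh independent standard normals $\xi_r^\pm$, define
$$Y_t=\frac1t\sum_{0\le r<t}\Big[(t-r)\sqrt{q_r^+}\,\xi_r^+-\sqrt{q_r^-}\,\xi_r^-\Big],\qquad\zeta_s=\min\{t\ge1:Y_t+\langle\mathbf u_t,s\rangle>0\}.\tag{1}$$
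Probabilities involving $Y$ are over $\xi$ only. We write $\zeta_0$ for the passage time without drift. Put $P_s(0)=\frac12$ and $P_s(t)=\frac12\mathbb P(\zeta_s=t)$ for $t\ge1$.

**Lemma 4.4** (Self-consistency). *With probability $1-o(1)$, for every neuron and every $0\le T\le\sqrt n$,*
$$\sum_{\sigma,s}\sum_{t\le T}\Big(\sqrt{q^\sigma_{s,t}}-\sqrt{\pi_s^\sigma P_s(t)}\Big)^2\le\Delta_T^2:=\frac{C(T+1)\log n}n.$$

We call a run *good* if the conclusions of Lemmas 4.2 and 4.4 hold.

#### 4.2.2 Prolonged Catastrophic Overfitting

Fix $l\in\{1,2\}$. Write $u_t=\langle\mathbf u_t,e_l\rangle$ and $U_t=\max_{1\le r\le t}|u_r|$, with $U_0=0$. We will see that the network is no better than chance while all these alignments are $o(1)$.

**Lemma 4.5.** *On a good run, for $1\le T\le\sqrt n$,*
$$U_T\le C\lambda\Delta_T\prod_{t=2}^T(1+\lambda/t).$$
*If $S\le c_0\log n/\log\log n$, then also $U_T\le n^{-1/8}$.*

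#### 4.2.3 Multi-Step Generalization

Step $t$ can attain the amplification $\lambda/t$ only if enough inactive samples lie close to activation. To show that they do, we study the self-consistent process without signal. Define a universal sequence recursively by $\bar q_0=1$ and $\bar q_t=\mathbb P(\zeta_0=t)$, using $q_r^\pm=\bar q_r/4$ in (1).

**Lemma 4.6** (Slow freezing). *For each $\theta>0$ there is $c_\theta>0$ such that $\sum_{r\le t}r^2\bar q_r\ge c_\theta t^{2-\theta}$ for all $t\ge1$.*

Since $\sum_r\bar q_r\le2$, the exponent $2$ is the largest possible. This is why our upper and lower bounds match.

Call direction $l$ the neuron's *own* direction if $l=1$ and $a_j>0$, or if $l=2$ and $a_j<0$. Call the neuron *seeded* in direction $l$ if $|u_1|\ge\lambda n^{-1/2}(\log n)^{-1/4}$.

**Lemma 4.7.** *Let $S\ge(\log n)^{2+\varepsilon}$ and $\vartheta=1/T_*+1/\log\log n$. On a good run, suppose a neuron is seeded in direction $l$, and let $(1+\varepsilon)T_*\le t\le\sqrt n$. If $l$ is its own direction, then $\operatorname{sgn}(u_1)u_t\ge c\lambda$. Otherwise $|u_t|\le C\vartheta\lambda$.*

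Here $\vartheta\to0$ by (A1). So each cluster is eventually dominated by neurons of the correct sign.

## 5 Discussion

The signal condition of [XWF+23] can be lowered from a power of $n$ to $(\log n)^{2+\varepsilon}$. The exponent $2$ is optimal for grokking in polylogarithmic time. Below $c_0\log n/\log\log n$, grokking does not occur within their horizon at all.

Two questions remain open. Between $\log n/\log\log n$ and $\log^2n$, we do not decide whether grokking occurs before step $\sqrt n$. Also, like the theorem they delimit, our results concern times at which all loss derivatives are close to $1/2$. Much later the loss couples the neurons, and our lower bounds do not cover that phase.

## A Appendix

Besides standard concentration bounds, we use three known results.

- **Wishart approximation** [JL15, BDER16]. Let $\Xi$ be an $n\times d$ standard Gaussian matrix with $d/n^3\to\infty$. The entries of $\Xi\Xi^\top/\sqrt d$ above the diagonal are jointly within $o(1)$ in total variation of independent standard normals.
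- **Harris' inequality.** Nondecreasing square-integrable functions of independent variables have nonnegative covariance.
- **Prékopa's theorem.** Marginals of log-concave functions are log-concave.

### A.1 Properties of the Training Data and Initial Weights

**Proof of Lemma 4.1.** Write $G_{ik}=\langle x_i^\perp,x_k^\perp\rangle/\sqrt p+B_{ik}$, where
$$B_{ik}=p^{-1/2}\big(\|\mu\|\langle s_i,\gamma_k\rangle+\|\mu\|\langle\gamma_i,s_k\rangle+\langle\gamma_i,\gamma_k\rangle\big).$$
The first summand is independent of $(s,y,\gamma,a,z)$. Since $p/n^3\to\infty$, we may replace it by independent standard normals at a cost of $o(1)$. Normalizing by $\sqrt p$ in place of $\sqrt{p-2}$ costs a further $O(n/p)$.

Given $(s,y,\gamma,a,z)$, the shift by $B$ has a likelihood ratio with second moment $e^b$, where $b=\sum_{i<k}B_{ik}^2$. By (A2), $\mathbb Eb\le n^2(\|\mu\|^2+1)/p\le2$. By the Markov and Cauchy–Schwarz inequalities, an event of probability $\beta_n\to0$ in the Gaussian model has true probability at most $o(1)+2/L+e^{L/2}\sqrt{\beta_n}$, for every $L$. ∎

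**Proof of Lemma 4.2.** The Gram matrix of the $x_i^\perp$ is within $C\sqrt{np}$ of $pI$ in operator norm. The terms involving $\gamma$ have norm at most $Cn(\|\mu\|+1)\le C\sqrt p$. With (A2), this gives (B1).

In the Gaussian model, $\max_k\sum_i|G_{ik}|\le n$ with high probability. Lemma 4.1 and $\lambda=o(\sqrt n)$ then give the first part of (B2). The rest of (B2) follows from Gaussian tails, and (B3) from Hoeffding's inequality.

The differences in (B4) are the coordinates of $((XX^\top/p)^{1/2}-I)z_j$. Given $X$ satisfying (B1), they are centered Gaussians with standard deviation $O(1/n)$, so a union bound applies. The count in (B4) is binomial with mean at most $\log n$, and Chernoff's bound applies.

Finally, the event $\{a_jy_i>0,\ z_{ji}>\delta\}$ has probability $\frac14-o(1)$. Hoeffding's inequality over $i$ given $a_j$, and over $j$ given $y_i$, proves (B5). ∎

### A.2 Trajectory Analysis of the Neurons

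**Proof of Lemma 4.3.** The rescaled update is
$$v^{(t+1)}=v^{(t)}+\sum_i2g_i^{(t)}\,\mathbb I(\langle v^{(t)},x_i\rangle>0)\,\sigma_ix_i.$$
By (A5) and (B2), $\|v^{(0)}\|\le4\lambda/(m\sqrt n)\le n^{-1/2}$. Over $t\le\sqrt n$ steps, the samples $i\ne k$ change $\langle v^{(t)},x_k\rangle$ by at most $4n^{3/2}\sqrt p=o(p)$. Hence
$$\langle v^{(t)},x_k\rangle=\sigma_k\|x_k\|^2\sum_{r<t}2g_k^{(r)}\,\mathbb I(\langle v^{(r)},x_k\rangle>0)+o(p).\tag2$$
This holds for every neuron, so $|f(x_k;W^{(t)})|\le C\alpha p(t+1)/n\le Cn^{-3/2}$. Thus $2g_k^{(t)}=1+O(n^{-3/2})$.

By (2), after time $\tau_k$ an agreeing sample is always active and a disagreeing sample is never active. This proves the expansion.

For $t\ge1$, (2) and (B5) show that at least $m/5$ neurons agreeing with sample $k$ have $\langle v^{(t)},x_k\rangle\ge p/2$. Every disagreeing neuron has $\langle v^{(t)},x_k\rangle\le o(p)$. So $y_kf(x_k;W^{(t)})>0$. ∎

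**Proof of Lemma 4.4.** We count the activation schedules that the data could produce, by the method of types.

Put $H_{k,0}=z_{jk}$ and, for $1\le t\le\min(\tau_k,T)$,
$$H_{k,t}=\frac1{t\sqrt n}\sum_{i:\tau_i<t}c_i(t)G_{ik}+\langle\mathbf u_t,s_k\rangle.\tag3$$
By Lemma 4.3 and (B2), $H_{k,t}$ differs from $\langle v^{(t)},x_k\rangle/(t\sqrt{np})$ by $O(1/n)$, which is less than $\delta$.

Identify all times after $T$ with $\infty$. Call $r\in\{0,\dots,T,\infty\}$ *admissible* for a path $H$ if $H_t\le\delta$ for all $t<r$ with $t\le T$, and $H_r>-\delta$ in case $r\le T$. By the above and (B4), the true $\tau_k$ is admissible for $H_k$, for every $k$.

Now work in the Gaussian model of Lemma 4.1, conditionally on $a$ and $(s_i,y_i)_i$. Fix a *deterministic* schedule $\tau\in\{0,\dots,T,\infty\}^n$ with $q_0^+\ge1/5$, and define (1) and (3) from it. The entry $G_{ik}$ appears only in the path of the sample with the strictly larger activation time. So the $n$ paths are independent. Up to time $\min(\tau_k,T)$, path $k$ has the law of $\big(z,(Y_t+\langle\mathbf u_t,s_k\rangle)_{t\ge1}\big)$, where $z$ is an independent standard normal.

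Let $P_s^\delta(r)$ be the probability that $r$ is admissible for this process with $s_k=s$. Extend $P_s$ to a probability distribution on $\{0,\dots,T,\infty\}$. Then $P_s^\delta\ge P_s$. Every admissible time except the largest has $|H_r|\le\delta$, and each $H_r$ has variance at least $1/5$. Therefore
$$1\le\sum_rP_s^\delta(r)\le1+2(T+1)\delta.$$
Let $\tilde P_s$ be the normalization of $P_s^\delta$, so that $\|\tilde P_s-P_s\|_1\le4(T+1)\delta$.

These distributions depend on the schedule only through its table of counts $(q^\sigma_{s,t})$. Let $\hat P_s^\sigma$ be the empirical distribution of $\tau$ in class $(\sigma,s)$, and let $\mathcal K=\sum_{\sigma,s}n_s^\sigma\,\mathrm{KL}(\hat P_s^\sigma\|\tilde P_s)$. A multinomial sample of size $N$ from $P$ has empirical distribution $\hat P$ with probability at most $e^{-N\,\mathrm{KL}(\hat P\|P)}$. Hence the expected number of schedules with a given table that are admissible for all samples is at most
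$$(1+2(T+1)\delta)^ne^{-\mathcal K}\le n^{2(T+1)}e^{-\mathcal K}.$$
There are at most $(n+1)^{8(T+2)}$ tables and polynomially many pairs $(j,T)$. So with probability $1-o(1)$, every admissible schedule with $q_0^+\ge1/5$ has $\mathcal K\le C(T+1)\log n$. Lemma 4.1 transfers this to the true model, where by (B5) it applies to the true schedule.

The quantity $\sum(\sqrt P-\sqrt Q)^2$ is bounded by both $\mathrm{KL}(P\|Q)$ and $\|P-Q\|_1$. The triangle inequality and (B3) complete the proof. ∎

**Consequences.** By Cauchy–Schwarz, on a good run,
$$\sum_{\sigma,s}\sum_{t\le T}|q^\sigma_{s,t}-\pi_s^\sigma P_s(t)|\le2\Delta_T.\tag4$$
Write $Y_t=\sqrt{q_0^+}\xi_0^++\tilde Y_t$, where $\tilde Y$ is independent of $\xi_0^+$. Since $q_0^+\ge1/5$, the variable $\max_{r\le t}Y_r$ has density at most $1$, and $\operatorname{Var}Y_t\in[1/5,1]$. Doob's inequality for the two random walks $\sum_r\sqrt{q_r^\pm}\xi_r^\pm$ gives $\mathbb E\max_t|\tilde Y_t|\le4$. Consequently $\mathbb P(\max_tY_t\le0)\ge c$.

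For the fixed direction $l$, put $\pi^\pm=\pi^\pm_{e_l}=\pi^\pm_{-e_l}$ and
$$F_\pm(t)=\mathbb P(Y_r\pm u_r\le0\text{ for }1\le r\le t),\qquad D_t=\tfrac12\big(F_-(t)-F_+(t)\big).$$
Then $D_0=0$ and $D_t=\sum_{r\le t}(P_{e_l}(r)-P_{-e_l}(r))$. Using $(t-\tau_i)_+=\sum_{r<t}\mathbb I(\tau_i\le r)$, the estimate (4), and the density bound, we obtain
$$u_t=\frac\lambda t\Big(\pi^+\sum_{r<t}D_r-\pi^-D_{t-1}\Big)+O(\lambda\Delta_t),\qquad|D_t|\le U_t.\tag5$$

### A.3 Proof of Lemma 4.5

**First bound.** Let $E=C\lambda\Delta_T$ and $b_t=\frac\lambda t\sum_{0\le r<t}U_r+E$. This sequence is nondecreasing, so (5) gives $U_t\le b_t$ for $t\le T$. Then
$$(t+1)b_{t+1}-tb_t=\lambda U_t+E\le(\lambda+1)b_t.$$
Thus $b_{t+1}\le(1+\frac\lambda{t+1})b_t$, and $b_1=E$.

**Second bound.** We track how much information an inactive sample's path carries about the sign of its cluster. With $0/0=0$, set
$$h_r^\pm=\lambda\,\frac{q^\pm_{e_l,r}-q^\pm_{-e_l,r}}{\sqrt{q_r^\pm}},\qquad I_t=\sum_{r<t,\,\pm}(h_r^\pm)^2,\qquad L_t=\sum_{r<t,\,\pm}h_r^\pm\xi_r^\pm.$$
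Shifting $\xi$ by $h$ adds $u_t$ to $Y_t$. In particular, $|u_t|\le\sqrt{I_t}$.

Since $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$, Lemma 4.4 gives
$$I_{t+1}-I_t\le6\lambda^2\Big[\big(\sqrt{P_{e_l}(t)}-\sqrt{P_{-e_l}(t)}\big)^2+d_t\Big],\qquad\sum_{t\le\sqrt n}d_t\le\frac{C\log n}{\sqrt n},\tag6$$
with $d_t\ge0$. The squared difference vanishes at $t=0$.

Let $\mathbb Q_\pm$ be the law of $\xi\pm h$, and let $\mathbb Q$ be their average. On the variables with $r<t$, which determine $\{\zeta_0=t\}$, we have $d\mathbb Q_\pm/d\mathbb Q=1\pm\tanh L_t$. Also $P_{\pm e_l}(t)=\frac12\mathbb Q_\pm(\zeta_0=t)$. So for $t\ge1$,
$$\big(\sqrt{P_{e_l}(t)}-\sqrt{P_{-e_l}(t)}\big)^2\le\frac{\big(\mathbb E_{\mathbb Q}[\tanh L_t;\zeta_0=t]\big)^2}{\mathbb Q(\zeta_0=t)}\le\mathbb E_{\mathbb Q}[L_t^2;\zeta_0=t].$$

Let $\iota=n^{-1/3}$, and let $T'$ be the last $t\le\sqrt n$ with $I_t\le1$. Divide (6) by $I_t+\iota$ and sum over $t\le T'$. The events $\{\zeta_0=t\}$ are disjoint, so
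$$\log\big(1+I_{T'+1}/\iota\big)\le6\lambda^2\,\mathbb E_{\mathbb Q}\max_{t\le T'}\frac{L_t^2}{I_t+\iota}+o(1).$$

Under $\mathbb Q_\pm$, the process $L_t$ has the law of $\mathsf B(I_t)\pm I_t$ for a Brownian motion $\mathsf B$. There are $O(\log n)$ variables $\sup_{x\le2^k\iota}\mathsf B(x)^2/(2^k\iota)$ with $k\ge0$ and $2^k\iota\le2$. Each exceeds $y$ with probability at most $4e^{-y/2}$. The expected maximum above is therefore at most an absolute constant times $\log\log n$.

For small $c_0$ we conclude that $I_{T'+1}\le n^{-1/4}$. This forces $T'=\lfloor\sqrt n\rfloor$ and proves the bound. ∎

### A.4 A Persistence Estimate

**Lemma A.1.** *Define $Y$ by (1) from any nonnegative masses of total at most $1$ with $q_0^+\ge1/5$. For $t\ge2$, let $t'=\lfloor t/2\rfloor$ and $\kappa^2=t^{-2}\sum_{r\le t'}r^2q_r^+$. For every interval $J\subset[-1,1]$,*
$$\mathbb P\big(Y_t\in J,\ Y_r\le Y_t-\kappa/t\text{ for }1\le r<t\big)\ge c\kappa^C|J|.$$

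**Proof.** Assume $\kappa>0$, and split $Y=Y^++Y^-$ according to $\xi^\pm$. For $r\ge2$,
$$Y_r^+-Y_{r-1}^+=\frac{N_r}{r(r-1)},\qquad N_r=\sum_{i<r}i\sqrt{q_i^+}\,\xi_i^+.$$
We intersect three events.

The first uses an argument for associated increments, as in [NW82]. For $0\le i<t'$, let $M_i=Y^+_{t'}-Y^+_{t'-i}+\kappa$ and $A_i=\{M_0,\dots,M_i\ge0\}$. Then
$$\mathbb E[M_{i+1};A_{i+1}]\ge\mathbb E[M_{i+1};A_i]\ge\mathbb E[M_i;A_i],$$
where the second step is Harris' inequality. For $E_1=A_{t'-1}$, Cauchy–Schwarz gives $\kappa\le\sqrt{2\mathbb P(E_1)}$.

The second event is $E_2=\{N_r\ge3\kappa t\text{ for }t'<r\le t\}$. The variable $N_{t'+1}$ has variance $\kappa^2t^2$, so it exceeds $4\kappa t$ with constant probability. The remaining walk has variance at most $t^2$. The reflection principle gives $\mathbb P(E_2)\ge c\kappa$.

On $E_1\cap E_2$ we have $Y_t^+-Y_r^+\ge2\kappa/r$ for all $r<t$. Indeed, the difference is at least $3\kappa(t-r)/r$ for $r\ge t'$, and at least $3\kappa-\kappa$ for $r<t'$.

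The third event is $E_3=\{rY_r^-\le\kappa\text{ for }r\le t,\ Y_t^-\ge0\}$. The random walk $rY_r^-$ has final variance $v\le1$. If $v=0$, then $E_3$ is certain. Otherwise, reflection gives
$$\mathbb P(E_3)\ge\int_0^\kappa\big(\varphi_v(x)-\varphi_v(2\kappa-x)\big)\,dx\ge c\kappa^3.$$
On $E_3$ we have $Y_t^--Y_r^-\ge-\kappa/r$.

By Harris' inequality and independence, the intersection has probability at least $c\kappa^6$. On it, $Y_t-Y_r\ge\kappa/t$ for all $r<t$. At least half of this probability remains if we also require $|\tilde Y_t|\le C\sqrt{\log(2/\kappa)}$. None of these conditions involves $\xi_0^+$, which then places $Y_t$ in $J$ with probability at least $c\kappa^C|J|$. ∎

For the universal sequence, $\bar q_1=1/2$, so $\kappa\ge c/t$. Taking $J=(0,\kappa/t]$ gives
$$\bar q_t\ge ct^{-C}\qquad(t\ge1).\tag7$$

### A.5 Proof of Lemma 4.6

Notation in this subsection is local. Write $q$ for $\bar q$. With independent standard normals $g_r,g_r'$, let
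$$Z_t=\sum_{r<t}\sqrt{q_r}\big((t-r)g_r+g_r'\big),\qquad V_t=\sum_{r<t}\sqrt{q_r}\,g_r,\qquad\zeta=\min\{t\ge1:Z_t>0\}.$$
Then $q_0=1$ and $q_t=\mathbb P(\zeta=t)>0$. Put $\mathcal B_k=(4^k,4^{k+1}]$ and $Q_k=\mathbb P(\zeta\in\mathcal B_k)$. It suffices to prove that $Q_k\ge4^{-o(k)}$.

**Step 1: the predicted velocity is positive at first passage.** Let $\mathcal F_s=\sigma(Z_1,\dots,Z_s)$, $\hat V_s=\mathbb E[V_s|\mathcal F_s]$ and $p_s=\operatorname{Var}(V_s|\mathcal F_s)$. Since $Z_s-Z_{s-1}=V_s+\sqrt{q_{s-1}}g'_{s-1}$, Gaussian conditioning (the Kalman recursion) gives $p_s\le q_{s-1}$ and
$$\hat V_s=(1-\kappa_s)\hat V_{s-1}+\kappa_s(Z_s-Z_{s-1}),\qquad\kappa_s=\frac{p_{s-1}+q_{s-1}}{p_{s-1}+2q_{s-1}}\in[\tfrac12,1).$$
So $\hat V_s=\sum_{r=1}^s\beta_r(Z_r-Z_{r-1})$ with positive weights satisfying $\beta_{r-1}/\beta_r=\kappa_{r-1}(1-\kappa_r)/\kappa_r\le1$. Setting $\beta_0=0$,
$$\hat V_s=\sum_{r=1}^s(\beta_r-\beta_{r-1})(Z_s-Z_{r-1})>0\quad\text{on }\{\zeta=s\}.$$
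For $T>s$, the conditional law of $Z_T/(T-s)$ given $\mathcal F_s$ is normal, with mean and variance
$$m_{s,T}=\hat V_s+\frac{Z_s}{T-s},\qquad v_{s,T}=p_s+\sum_{s\le r<T}q_r\frac{(T-r)^2+1}{(T-s)^2}.$$

**Step 2: the velocity is not too small.** We claim that for each $s\ge6$ there is $\varsigma_s$ with
$$\mathbb P(\hat V_s\le x\varsigma_s\mid\zeta=s)\le x\quad(x>0),\qquad\varsigma_s^2\ge\frac1{54}\sum_{r<s}(r/s)^2q_r.\tag8$$
Let $b=\operatorname{Cov}(V_s,Z_s)/\operatorname{Var}Z_s\in(0,\sqrt2/s]$. The variable $\Gamma=\hat V_s-bZ_s$ is independent of $Z_s$. We take $\varsigma_s^2=\operatorname{Var}\Gamma$.

Put $h_r=1-b(s-r)$. For $r\le s$, let $\Psi(r)=\operatorname{Cov}(\Gamma,Z_r)=\operatorname{Cov}(V_s-bZ_s,Z_r)$. Then
$$\Psi(r)-\Psi(r-1)=\sum_{i<r-1}q_ih_i+q_{r-1}h_{r-2}.$$
If this increment is positive, then $h_{r-2}>0$, and the next increment exceeds it by $bq_{r-1}+q_rh_{r-1}>0$. Since $\Psi(0)=\Psi(s)=0$, it follows that $\Psi\le0$.

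Condition on the residuals $Z_r-\Psi(r)\Gamma/\varsigma_s^2$ for $r\le s$. They are independent of $\Gamma$ and include $Z_s$. The event $\{\zeta=s\}$ is then empty or an upper half-line in $\Gamma$, on which $\hat V_s>0$. Given this event, $\hat V_s$ is a normal variable with mean $bZ_s>0$ and variance $\varsigma_s^2$, conditioned to exceed a nonnegative level. Its likelihood ratio against $|N(0,\varsigma_s^2)|$ is nondecreasing, so it dominates that law stochastically. This gives the first part of (8).

For the second part, note that $r/s=h_r-(1-r/s)h_0$. Since $q_0=1$ and $\sum_rq_r\le2$,
$$\sum_{r<s}(r/s)^2q_r\le6\sum_{r<s}q_rh_r^2\le6\operatorname{Var}(V_s-bZ_s)=6(\varsigma_s^2+p_s).$$
The innovation $Z_s-\mathbb E[Z_s|\mathcal F_{s-1}]$ has variance at least $2q_{s-1}$ and enters $\Gamma$ with coefficient $\kappa_s-b\ge1/4$. Hence $p_s\le8\varsigma_s^2$, which proves (8).

**Step 3: past crossings force new ones.** We decompose at the first passage, as in the classical first-passage integral equations [Dur71]. Fix $K\ge1$, $t=4^K$ and $T=4t$. Both $Z_{2t}$ and $Z_T$ are positive with probability $1/2$, and $Z_T>0$ implies $\zeta\le T$. Therefore
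$$Q_K\ge\mathbb P(\zeta\le t,Z_{2t}>0)-\mathbb P(\zeta\le t,Z_T>0).$$
For $s\le t$, write
$$v_s=v_{s,T},\qquad X_s=\frac{m_{s,T}}{\sqrt{v_s}},\qquad\gamma_s=\frac1{4tv_s}\sum_{s\le r\le t}(r-s)q_r\in[0,1].$$
For $s\le r<2t$, the difference $\big(\frac{T-r}{T-s}\big)^2-\big(\frac{2t-r}{2t-s}\big)^2$ is nonnegative. It is at least $(r-s)/(4t)$ when $r\le t$. Also $\sum_{s\le r<2t}q_r\le4v_s$. Hence $v_{s,2t}\le v_s(1-\gamma_s+4/t^2)$.

On $\{\zeta=s\}$ we have $m_{s,2t}\ge m_{s,T}>0$, and so
$$\mathbb P(Z_{2t}>0|\mathcal F_s)\ge\Phi\big(X_s(1+\tfrac{\gamma_s}2-\tfrac2{t^2})\big)\ge\Phi(X_s)+\tfrac{\gamma_s}2X_s\varphi(2X_s)-\frac C{t^2}.$$
Since $\Phi(X_s)=\mathbb P(Z_T>0|\mathcal F_s)$, summing over $s$ gives
$$Q_K+C16^{-K}\ge\frac12\sum_{s\le t}\gamma_s\,\mathbb E[X_s\varphi(2X_s);\zeta=s].\tag9$$
For $s=1$ we have $\hat V_1=Z_1/2$ and $v_1\asymp1$. This term alone is at least $c(4^{-K}+Q_{K-1})$. As every $Q_K$ is positive, we may decrease $c$ to obtain
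$$Q_K\ge c(4^{-K}+Q_{K-1})\quad\text{for all }K\ge1.\tag{10}$$

**Step 4: the velocity is not too large.** Suppose $Q_K\le Q_{K-1}$, and let $R_k=\sum_{i=k}^KQ_i$. By (10), $R_{k+1}\asymp R_k$ for $k<K$.

Let $1\le k\le K-3$ and $4^k\le s\le4^{k+1}$. Then $\frac12(R_{k+1}-Q_K)\le v_s\le3R_{k-1}$ and $Q_K\le R_{k+1}/2$. Hence
$$v_s\asymp R_k,\qquad\gamma_s\ge cQ_{K-1}/R_k.\tag{11}$$
Let $\psi$ be the sub-probability density of $Z_T/T$ on $\{\zeta>4^k\}$, and let $\bar\psi(x)=\int_x^\infty\psi$. Both are log-concave by Prékopa's theorem, and $\bar\psi(0)\le R_k$.

We next bound $\psi(0)$ from below. The Gaussian martingale $M_s=\mathbb E[Z_T/T|\mathcal F_s]$ is positive on $\{\zeta=s\}$. So if $M_s\le0$ for all $s\le4^k$, then $\zeta>4^k$. Let $a=\operatorname{Var}M_1\ge1/2$ and $a+a'=\operatorname{Var}M_{4^k}\le4$. By Brownian embedding and reflection, the density of $M_{4^k}$ at $-x$ on this event is at least
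$$\int_0^\infty\varphi_a(y)\big[\varphi_{a'}(x-y)-\varphi_{a'}(x+y)\big]dy=\varphi_{a+a'}(x)\Big[2\Phi\Big(x\sqrt{\tfrac a{a'(a+a')}}\Big)-1\Big]\ge cx$$
for $0\le x\le2$. The independent remainder $Z_T/T-M_{4^k}$ has variance of order $R_k$. Convolving with it gives $\psi(0)\ge c\sqrt{R_k}$.

Log-concavity now yields, for $x\ge0$,
$$\bar\psi(x)\le\bar\psi(0)e^{-x\psi(0)/\bar\psi(0)}\le R_ke^{-cx/\sqrt{R_k}}.$$
By conditional symmetry, $\mathbb P(\zeta\in\mathcal B_k,M_\zeta>x)\le2\bar\psi(x)$. Since $M_s=(1-s/T)\sqrt{v_s}X_s$, we get
$$\mathbb P(\zeta\in\mathcal B_k,\ X_\zeta>L)\le2R_ke^{-cL}.\tag{12}$$

**Step 5: conclusion.** Suppose that $Q_K\le4^{-\theta K}$ for some $\theta>0$ and infinitely many $K$. Replacing $K$ by a minimizer of $Q$ on $[0,K]$, we find arbitrarily large such $K$ with $Q_K\le Q_{K-1}$.

In the product $Q_K/R_0=\prod_{k<K}(1-Q_k/R_k)$, every factor is at least $c$, and $R_0\ge Q_0>0$. So for some $\theta'=\theta'(\theta)>0$, at least $\theta'K$ indices $k\in[1,K-4]$ satisfy $Q_k\ge\theta'R_k$.

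For each such $k$, (10) gives $Q_{k+1}\ge c\theta'R_{k+1}$, and (8) gives $\varsigma_s^2\ge c\theta'R_{k+1}$ for $s\in\mathcal B_{k+1}$. On $\{\zeta=s\}$ we have $X_s\ge\hat V_s/\sqrt{v_s}$. By (8), (11) and (12), there is $L=L(\theta)$ with
$$\mathbb P(\zeta\in\mathcal B_{k+1},\ 1/L\le X_\zeta\le L)\ge Q_{k+1}/2.$$
Each of these blocks therefore contributes at least $c(\theta)Q_{K-1}$ to the right side of (9). By (10), the left side is at most $CQ_K\le CQ_{K-1}$. This is a contradiction for large $K$. ∎

### A.6 Proof of Lemma 4.7

In this regime $T_*\to\infty$, $T_*\le C\log n/\log\log n$, and $(\lambda/T_*)^{T_*}=n^{1/2+o(1)}$. For $T\le\lambda$, the product in Lemma 4.5 is at most $(2e\lambda/T)^T$. So for each fixed $x\in(0,1)$,
$$U_{\lfloor xT_*\rfloor}\le n^{-(1-x)/2+o(1)}.\tag{13}$$

**Step 1: early activations follow the universal sequence.** Let $A=\log\log n$ and $T_1=\lceil T_*/A\rceil$. Apply (13) in both directions, together with (4) and the density bound. This gives
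$$q_0^\pm=\tfrac14+O(n^{-1/3}),\qquad q_t^\pm=\tfrac14\mathbb P(\zeta_0=t)+O(n^{-1/3})\quad(1\le t\le T_1).$$
Now $\mathbb P(\zeta_0\le t)=\mathbb E\,\Phi\big(\max_{r\le t}\tilde Y_r/\sqrt{q_0^+}\big)$. For masses of total at most $1$ with $q_0^+\ge1/5$, this is a $Ct$-Lipschitz function of $(\sqrt{q_r^\pm})_{r<t}$ in the maximum norm.

By (7), the error $d_t=\max_{r\le t,\pm}\big|\sqrt{q_r^\pm}-\sqrt{\bar q_r/4}\big|$ therefore satisfies $d_t\le Ct^C(d_{t-1}+n^{-1/3})$. Since $T_1\log(2T_1)=o(\log n)$, we get $d_{T_1}\le n^{-1/3+o(1)}$. In particular, $q_r^+\ge\bar q_r/8$ for $r\le T_1$.

**Step 2: the response to a small alignment.** For $2\le t\le2T_*$, we have $\min(\lfloor t/2\rfloor,T_1)\ge t/(3A)$. By Step 1 and Lemma 4.6, the quantity $\kappa$ in Lemma A.1 is at least $(\log n)^{-o(1)}$, uniformly in $t$.

Replacing $u_1,\dots,u_{t-1}$ by zero changes each of $F_\pm(t)$ by at most $U_{t-1}$. Hence
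$$\operatorname{sgn}(u_t)D_t\ge\tfrac12\mathbb P\big(Y_r\le0\text{ for }r<t,\ -|u_t|<Y_t\le0\big)-U_{t-1}.$$
Apply Lemma A.1, or the Gaussian law of $Y_1$ if $t=1$. There is a deterministic $\rho=(\log n)^{-o(1)}$ such that
$$\operatorname{sgn}(u_t)D_t\ge\rho|u_t|-U_{t-1}\qquad\text{whenever }t\le2T_*\text{ and }|u_t|\le A.\tag{14}$$

**Step 3: geometric growth.** Let $\chi=|\pi^+-\pi^-|=(1-2\eta)/4$ and $\Lambda=\chi\rho\lambda/(4T_*)$. Then $\Lambda\ge(\log n)^{\varepsilon/3}$ and $\Lambda^{T_*}=n^{1/2+o(1)}$.

Suppose that $t+1\le2T_*$, $|u_t|\le A$, and $|u_r|\ge\Lambda|u_{r-1}|$ for $2\le r\le t$. Seeding gives $|u_t|\ge\Lambda^{t-1}(\log n)^{3/4}/\sqrt n$. Therefore
$$U_{t-1}+\sum_{r<t}|D_r|+(t+1)\Delta_{t+1}=o(\rho|u_t|).\tag{15}$$
By (5) and (14), $D_t$ has the sign of $u_t$, and
$$u_{t+1}=(1+o(1))\frac{\lambda(\pi^+-\pi^-)}{t+1}D_t,\qquad|u_{t+1}|\ge\Lambda|u_t|.$$
By induction, the first time $t_0$ with $|u_{t_0}|>A$ satisfies $t_0\le(1+o(1))T_*$. Also $t_0\ge2$, by (13). Up to time $t_0$, the signs of $u_t$ are constant in the own direction, where $\pi^+>\pi^-$. In the other direction they alternate.

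**Step 4: the own direction persists.** By symmetry, assume $u_1>0$. Suppose $t\ge t_0$ and $u_1,\dots,u_t>0$. Then $D_r\ge0$ for $r\le t$. For $t_0\le r\le t$,
$$2D_r\ge\mathbb P(\max_iY_i\le0)-\mathbb P(Y_{t_0}\le-A)\ge c.$$
So (5) gives, for $t+1\le\sqrt n$,
$$u_{t+1}\ge c\lambda\,\frac{t+1-t_0}{t+1}-n^{-1/4+o(1)}>0.$$
The induction continues, and this bound proves the first claim.

**Step 5: the other direction dies out.** By symmetry, assume $u_{t_0}>A$. Then $F_+(t_0)\le e^{-A^2/2}$. Since $u_{t_0-1}<0$, (14) and (15) give $\sum_{r<t_0}D_r\le0$. Hence
$$u_{t_0+1}\le-\frac{\lambda\chi}{t_0+1}D_{t_0}+o(1).$$
There are two cases.

- If $u_{t_0+1}\le-A$, then $F_-(t_0+1)\le e^{-A^2/2}$.
- Otherwise $D_{t_0}\le CAT_*/\lambda$, so $F_-(t_0)=F_+(t_0)+2D_{t_0}\le(\log n)^{-c}$.

Both $F_\pm$ are nonincreasing. In either case, $|D_t|\le(\log n)^{-c}$ for all $t>t_0$. Moreover, $\sum_{r\le t_0}|D_r|\le1+\sum_{r\le t_0-2}U_r\le2$. Substituting into (5) gives $|u_t|\le C\lambda(1/t+(\log n)^{-c})$, which proves the second claim. ∎

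### A.7 Proof of the Main Theorem

Part 1 is contained in Lemma 4.3. Work on a good run and fix $1\le t\le\sqrt n$. Put
$$\hat v_j=\frac{v_j^{(t)}}{t\sqrt{np}},\qquad\hat f(x)=\frac1m\sum_j\operatorname{sgn}(a_j)\max\{0,\langle\hat v_j,x\rangle\},\qquad\bar x=\frac{X^\top y}{\|X^\top y\|}.$$
The function $\hat f$ is a positive multiple of the network. We have $|c_i(t)|\le t$, and $\sum_i\sigma_ic_i(t)\ge tn/5$ by (B5). So Lemma 4.3, (B1), (B2) and (A2) give
$$\|\hat v_j\|\le2,\qquad\langle\hat v_j,\mu_l\rangle=\langle\mathbf u_{j,t},e_l\rangle+o(1),\qquad\operatorname{sgn}(a_j)\langle\hat v_j,\bar x\rangle\ge\tfrac16.\tag{16}$$

**Lower bounds.** Let $h=6\max_{j,l}|\langle\hat v_j,\mu_l\rangle|$ and $x_0\sim N(0,I_p)$. Comparing neuron by neuron using (16), we have for every center $\nu$
$$\hat f(x_0-h\bar x)\le\hat f(x_0+\nu)\le\hat f(x_0+h\bar x).$$
A shift of length $h$ changes the law of $x_0$ by at most $h$ in total variation. Thus
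$$1-\mathrm{Err}(t)\le\tfrac12\mathbb P(\hat f(x_0)>0)+\tfrac12\mathbb P(\hat f(x_0)<0)+h\le\tfrac12+h.$$
It suffices to show that $U_t=o(1)$ for all neurons and both directions.

- Part 2 follows from the second bound of Lemma 4.5.
- For part 3, the product in Lemma 4.5 is at most $t^\lambda\le n^{1/3}$, and $\lambda\Delta_t=n^{-1/2+o(1)}$ because $t=n^{o(1)}$.
- The lower bound in part 4 follows from (13).

**Upper bound.** For direction $l$, let $\Sigma_j=n^{-1/2}\sum_iy_i\langle s_i,e_l\rangle\mathbb I(z_{ji}>0)$. By (B4),
$$\langle\mathbf u_{j,1},e_l\rangle=\operatorname{sgn}(a_j)\,\lambda n^{-1/2}\big(\Sigma_j+O(n^{-1/2}\log^2n)\big).$$
Given $(s_i,y_i)_i$, the $\Sigma_j$ are i.i.d. and independent of $a$. Their variance is $\frac18+o(1)$, and their common mean is bounded in probability. By the Berry–Esseen theorem and Hoeffding's inequality over $j$, the following hold for both directions with probability $1-o(1)$.

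- The fraction of unseeded neurons is $O((\log n)^{-1/4})$, which is at most $\vartheta$.
- For each choice of the signs of $a_j$ and $\langle\mathbf u_{j,1},e_l\rangle$, at least $m\sqrt\vartheta$ neurons are seeded and have those signs.

The second statement holds because $\vartheta\to0$, while the conditional probabilities of $\{\pm\Sigma_j>1\}$ are bounded away from zero in probability.

Fix a center $\nu$ with clean label $y_\nu$, and let $t\ge(1+\varepsilon)T_*$. By Lemma 4.7 and (16), neurons of sign $y_\nu$ contribute at least $c\lambda\sqrt\vartheta$ to $y_\nu\hat f(\nu)$. Seeded neurons of the opposite sign subtract at most $C\vartheta\lambda$. The same holds for unseeded ones, since $\|\mathbf u_{j,t}\|\le\lambda$ always. Therefore
$$y_\nu\hat f(\nu)\ge c\lambda\sqrt\vartheta\ge\frac{c\lambda}{\sqrt{\log\log n}}.$$
By (16), $\hat f$ is $2$-Lipschitz and $\mathbb E|\hat f(\nu+x_0)-\hat f(\nu)|\le2$. Gaussian concentration gives $\mathrm{Err}(t)\le\exp(-cS/\log\log n)$. ∎

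### A.8 Proof of Proposition 3.2

Let $X_+$ contain the samples with observed label $+1$. On these samples, let $\mathsf s^l=(\langle s_i,e_l\rangle)_i$. The vectors $\mathsf s^1$ and $\mathsf s^2$ are orthogonal, with squared norms $(1-\eta+o(1))n/2$ and $(\eta+o(1))n/2$. By (B1),
$$\Big\|X_+X_+^\top-pI-\|\mu\|^2\sum_l\mathsf s^l(\mathsf s^l)^\top\Big\|\le C\sqrt{np}=\frac{Cn\|\mu\|^2}\lambda.$$
By the Davis–Kahan theorem, the top unit eigenvector $b$ of $X_+X_+^\top$ is within $o(1)$ of $\pm\mathsf s^1/\|\mathsf s^1\|$.

The vector $w_+=X_+^\top b/\sqrt p$ has norm at most $2$ and satisfies $\langle w_+,\mu_l\rangle=\lambda\langle b,\mathsf s^l\rangle/\sqrt n+o(1)$. So $|\langle w_+,\mu_1\rangle|\ge c\lambda$ and $|\langle w_+,\mu_2\rangle|=o(\lambda)$. Construct $w_-$ in the same way from the samples labeled $-1$.

The function $|\langle w_+,x\rangle|-|\langle w_-,x\rangle|$ is a ReLU network with four neurons. Its margin at each center is at least $c\lambda\to\infty$, and the test noise changes it by at most $4$ in expectation. Its test error is therefore $o(1)$. ∎
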